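# Targeted Poisoning without the Agent's Policy: A Nearly Tight Episode–Budget Trade-off for Markov Agents in Deterministic Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

In targeted poisoning, an adversary replaces some actions of a reinforcement learning (RL) agent to make a chosen bad event likely. Shahbazi Gholiabad and Mahmoody showed that, in a nearly deterministic environment with horizon $T$, $O(\sqrt T)$ replacements suffice for any event of constant probability. Their adversary queries the agent's policy. We determine, up to a logarithmic factor, the price of replacing these queries by observation.

Consider a deterministic environment with $S\ge2$ states, a fixed time-dependent Markov policy, and a bad event of constant probability. If the adversary sees $m$ clean episodes, the worst-case expected budget needed for success probability $2/3$ is
$$\tilde\Theta\big(\min\{T,\ \sqrt T+TS/m\}\big).$$
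Keeping the square-root budget therefore takes $\tilde\Theta(S\sqrt T)$ episodes. The lower bound holds for unbounded adversaries that know the environment and the event, even if they also attack the earlier episodes with the same budget. It uses actions of polynomial bit length. If the event is available only through polynomially many queries, $2S$ actions suffice at the cost of another logarithm. The matching attack runs in polynomial time given at least logarithmically many episodes, and its budget does not depend on the number of actions.

## 1 Introduction

An adversary that can override an RL agent's actions may care less about the agent's reward than about one particular failure. Shahbazi Gholiabad and Mahmoody (2025) formalized this goal as *targeted poisoning*. For a deterministic environment, their Theorem 1 says that any event of probability $\epsilon$ can be raised to probability $1-\delta$, in polynomial time, with
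$$O\Big(\sqrt{T\ln(1/(\epsilon\delta))}\Big)$$
replacements. The sizes of the state and action spaces do not appear in this budget.

The adversary in that theorem samples the agent's policy at histories of its own choosing. The authors identify this as a restriction. Their experiments avoid it by training a substitute policy on the observed interaction, while keeping a budget of about $\sqrt T$ per episode. This raises the question we study: *how much observation does it take to replace the policy oracle?*

Learning the policy does not give a satisfactory answer. The action space may be so large that no action is seen twice. A new episode may also pass through many states that were never observed at the corresponding times.

### 1.1 Our Contribution

We give a lower bound and an attack that agree up to a factor $\ln(TS)$.

**The policy oracle cannot be removed for free.** Suppose that the adversary has $m$ episodes and budget $b$, with $b=o(T)$ and $bm=o(TS)$. We construct deterministic instances on which it raises a constant probability $\epsilon\le1/2$ to at most $\epsilon+o(1)$ (Theorem 1). Two states are enough. With a constant number of states and episodes, the required budget is linear in $T$. With the policy oracle, the same instances need only $\ln(1/\epsilon)$ replacements on average. Theorem 2 gives a version with few actions when the bad event is an oracle.

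**A matching attack.** Against any Markov policy in a deterministic environment, $m\ge C\ln(2TS/\delta)/\epsilon$ clean episodes give success probability $1-\delta$ with expected budget
$$O\left(\sqrt{T\ln(1/\epsilon)}+\frac{TS\ln(2TS/\delta)}{\epsilon m}\right)$$
(Theorem 3). The factor $1/\epsilon$ in the second term is also necessary when $S\ge3$. The attack extends to nearly deterministic environments.

**Why rare states are expensive.** In our construction the agent makes about $TS/m$ visits to unobserved side states. Almost all of these visits leave the bad event possible. A few rule it out, and the adversary learns which ones only after allowing the visit. We make the damage too costly to repair, so the adversary must prevent many visits in order to prevent the few that matter.

**How the attack uses its episodes.** The attack cuts the observed episodes at frequently visited states and recombines the pieces. Its early decisions depend on pieces that it will use later, so overfitting is a concern. A Metropolis rule lets us compute this dependence exactly. The square-root term then follows from an entropy bound, and rare states contribute only their total probability mass.

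**Scope.** The lower bounds apply to every class of agents that contains the time-dependent Markov policies, including the class in the theorem quoted above. They are worst-case results and do not contradict the earlier experiments. The attack requires the same Markov policy in all episodes. Its budget is bounded in expectation, whereas the earlier theorem gives a hard cap.

### 1.2 Further related work

The theorem of Shahbazi Gholiabad and Mahmoody (2025) rests on the computational concentration of measure of Etesami et al. (2020), which uses a conditional sampler for the process. Beigi et al. (2025) obtain online transport algorithms for product distributions, again with sampling oracles. These results do not cover a Markov process known only through a limited set of trajectories. Liu and Lai (2021) give a black-box action-poisoning attack with a different goal: making a low-regret learner follow a target policy.

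We borrow several ideas. States of probability about $1/m$ drive the imitation-learning lower bound of Rajaraman et al. (2020), who also split their demonstrations into two batches. Our lower bound must in addition defeat an adversary that reacts to the live agent. For this we use linear authentication tags in the spirit of Wegman and Carter (1981). Recombining observed transitions into artificial trajectories appears in Fonteneau et al. (2013). Our acceptance rule is that of Metropolis et al. (1953). Weighting an experiment by an unbiased estimate is familiar from particle MCMC (Andrieu et al., 2010), and the passage from entropy to Hamming cost follows Marton (1986).

## 2 Background

**RL formulation.** A *deterministic MDP* has $S$ states, a finite action set, a fixed initial state and a horizon $T$. The current state and action determine the next state and the reward. A *Markov policy* $\pi$ draws the action at step $t$ from $\pi_t(\cdot\mid s_{t-1})$, using fresh randomness.

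**RL as a random process.** In a deterministic MDP, we identify a trajectory with its sequence of actions. A *clean episode* is a trajectory generated by $\pi$ without interference. A *node* is a pair $(t,s)$, and a trajectory visits it if $s_t=s$. The nodes with $t=T$ are *terminal*. There are at most $TS$ nonterminal nodes.

## 3 Threat model

At step $t$ the agent proposes an action $a_t$. The adversary sees it and chooses the executed action $\tilde a_t$. Its cost in the episode is
$$\mathrm{Budget}=\sum_{t=1}^T\mathbb 1[\tilde a_t\ne a_t].$$
A Markov agent uses only the time and the current state, so it does not matter whether it is told about replacements.

**Definition 1 (Bad event).** A bad event is a Boolean function $\mathrm{BE}$ on trajectories. We write $\mathrm P_{\mathrm{BE}}(\pi)$ for its probability in a clean episode. The *success* of an adversary is its probability in the attacked episode.

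**Definition 2 (Adversaries without the policy).** An *$(m,b)$-observer* sees $m$ independent clean episodes and then attacks one further episode with $\mathbb E[\mathrm{Budget}]\le b$. An *$(m,b)$-rehearser* may also attack the $m$ preliminary episodes, making at most $mb$ replacements in them in expectation. Neither has other access to $\pi$. Unless stated otherwise, both know the MDP and $\mathrm{BE}$ and are computationally unbounded.

Probabilities and expectations include the randomness of the preliminary episodes. Every observer is a rehearser. Throughout, $m,b\ge1$, and $C$ denotes a sufficiently large absolute constant.

## 4 Targeted poisoning without the policy

### 4.1 Lower bounds

Our first result bounds what any adversary can gain. See Appendix B for the proof.

**Theorem 1.** *Let $T\ge4$, $m,b\ge1$ and $0<\epsilon\le1/2$. In each case below there are a deterministic MDP with $S$ states and actions of $O((m+S)T)$ bits, a bad event, and a finite family $\Pi$ of Markov policies with $\mathrm P_{\mathrm{BE}}(\pi)=\epsilon$ for all $\pi\in\Pi$, with the stated property.*

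1. *If $S\ge2$, every $(m,b)$-rehearser for $\Pi$ has, against some $\pi\in\Pi$, success at most*
$$\epsilon+C\ln(1/\epsilon)\left(\sqrt{\frac{bm}{TS}}+\frac bT\right).$$
2. *If $S\ge3$, every $(m,b)$-observer for $\Pi$ has, against some $\pi\in\Pi$, success at most*
$$\frac12+C\left(\sqrt{\frac{\epsilon bm}{TS}}+\frac bT\right).$$

The long actions allow the bad event to be public. The attack of Shahbazi Gholiabad and Mahmoody, like ours, uses the bad event only as an oracle. Against such attacks few actions are enough. See Appendix C for the proof.

**Theorem 2.** *For every $S\ge2$ there is a deterministic MDP with $S$ states and $2S$ actions with the following property. Suppose that an $(m,b)$-rehearser accesses $\mathrm{BE}$ only through at most $Q\ge1$ queries, and has success at least $2/3$ for every bad event and Markov policy with $\mathrm P_{\mathrm{BE}}(\pi)\ge1/2$. Then*
$$b=\Omega\left(\frac{\min\{T,\ TS/m\}}{\ln(QTS)}\right).$$

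### 4.2 A matching attack

The next theorem is proved in Appendix D.

**Theorem 3.** *Let $0<\epsilon,\delta\le1/2$ and $m\ge C\ln(2TS/\delta)/\epsilon$. There is an observer using $m$ clean episodes that has the following features, for every deterministic MDP with $S$ states, every bad event and every Markov policy with $\mathrm P_{\mathrm{BE}}(\pi)\ge\epsilon$.*

- ***Success.*** *The bad event occurs with probability at least $1-\delta$.*
- ***Budget.*** $\displaystyle \mathbb E[\mathrm{Budget}]=O\left(\sqrt{T\ln(1/\epsilon)}+\frac{TS\ln(2TS/\delta)}{\epsilon m}\right).$
- ***Complexity.*** *Given oracles for the transitions, the rewards and $\mathrm{BE}$, it runs in time $\mathrm{poly}(N,m,1/\epsilon,1/\delta)$, where $N$ is the bit length of a trajectory.*

By Markov's inequality, a hard cap of $1/\delta$ times this budget loses at most a further $\delta$ in success.

### 4.3 Consequences

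Let $B$ be the infimum of those $b\ge1$ with the following property. For every deterministic MDP with $S$ states and every bad event, some $(m,b)$-observer has success at least $2/3$ against all Markov policies with $\mathrm P_{\mathrm{BE}}(\pi)\ge\epsilon$.

**Corollary 4.** *For fixed $\epsilon\in(0,1/2]$, $S\ge2$ and $T\ge4$,*
$$\Omega\Big(\min\Big\{T,\ \sqrt T+\frac{TS}m\Big\}\Big)\le B\le O\Big(\min\Big\{T,\ \sqrt T+\frac{TS\ln(TS)}m\Big\}\Big).$$
*In particular, as $T\to\infty$, budget $O(\sqrt T)$ requires $\Omega(S\sqrt T)$ episodes, and $O(S\sqrt T\ln(TS))$ episodes suffice.*

Call an RL process *$\alpha$-deterministic* if there are numbers with $\alpha_0+\dots+\alpha_T\le\alpha$ such that the following holds. One initial state has probability at least $1-\alpha_0$. After each history and action of positive probability at step $t$, one pair of next state and reward has probability at least $1-\alpha_t$. We call these outcomes *dominant*. The processes of Shahbazi Gholiabad and Mahmoody have this property with $\alpha=\alpha^S+\alpha^R$.

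**Corollary 5.** *Theorem 3 holds for $\alpha$-deterministic processes with Markov policies and $\alpha\le\epsilon/2$, with success at least $1-\delta-\alpha$.*

Both corollaries are proved in Appendix E.

## 5 Conclusion and future directions

For Markov agents in deterministic environments and events of constant probability, losing the policy oracle adds about $TS/m$ replacements in the worst case, up to the trivial maximum $T$. The square-root guarantee survives, but only with a number of episodes that grows with both the horizon and the state space.

We leave open whether the factor $\ln(TS)$ in Corollary 4 is needed. We also do not know the trade-off for stationary policies, or for unbounded adversaries when the action set is small and the bad event is public.

## References

Andrieu, C., Doucet, A., and Holenstein, R. (2010). Particle Markov chain Monte Carlo methods. *Journal of the Royal Statistical Society B*, 72(3).

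Beigi, S., Etesami, O., Mahmoody, M., and Najafi, A. (2025). New algorithmic directions in optimal transport and applications for product spaces. In *ISAAC*. arXiv:2509.21502.

Etesami, O., Mahloujifar, S., and Mahmoody, M. (2020). Computational concentration of measure: Optimal bounds, reductions, and more. In *SODA*. arXiv:1907.05401.

Fonteneau, R., Murphy, S. A., Wehenkel, L., and Ernst, D. (2013). Batch mode reinforcement learning based on the synthesis of artificial trajectories. *Annals of Operations Research*, 208.

Liu, G. and Lai, L. (2021). Provably efficient black-box action poisoning attacks against reinforcement learning. In *NeurIPS*. arXiv:2110.04471.

Marton, K. (1986). A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 32(3).

Metropolis, N., Rosenbluth, A. W., Rosenbluth, M. N., Teller, A. H., and Teller, E. (1953). Equation of state calculations by fast computing machines. *Journal of Chemical Physics*, 21(6).

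Rajaraman, N., Yang, L. F., Jiao, J., and Ramchandran, K. (2020). Toward the fundamental limits of imitation learning. In *NeurIPS*.

Shahbazi Gholiabad, O. and Mahmoody, M. (2025). Targeted poisoning of reinforcement learning agents. In *18th European Workshop on Reinforcement Learning*.

Wegman, M. N. and Carter, J. L. (1981). New hash functions and their use in authentication and set equality. *Journal of Computer and System Sciences*, 22(3).

## A Borrowed technical tools

**Tail bounds.** If $X$ is binomial with mean $\lambda$, and $\lambda'\ge\lambda$, the Chernoff bounds give
$$\Pr[X\le\lambda/2]\le e^{-\lambda/8},\qquad \Pr[X\ge2\lambda']\le e^{-\lambda'/3}.\tag{1}$$
By Hoeffding's inequality, $O(\zeta^{-2}\ln(2/\eta))$ samples estimate a probability within $\zeta$, except with probability $\eta$.

**A two-point entropy bound.** Let $\Phi(a)=a\ln a$, with $\Phi(0)=0$. For $a,a'\ge0$, reading $0/0$ as $0$,
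$$\frac{\Phi(a)+\Phi(a')}2-\Phi\Big(\frac{a+a'}2\Big)\ge\frac{(a-a')^2}{4(a+a')}.\tag{2}$$
This is the inequality $(1+\theta)\ln(1+\theta)+(1-\theta)\ln(1-\theta)\ge\theta^2$ at $\theta=(a-a')/(a+a')$.

## B Proof of Theorem 1

We treat both cases together. In case 1 let $(p,\sigma,D)=(\epsilon,1,S-1)$. In case 2 let $(p,\sigma,D)=(1/2,2\epsilon,S-2)$. Then $\sigma p=\epsilon$ and $D\ge S/3$. Put $n=\lfloor(T-1)/3\rfloor\ge T/6$ and
$$r=\min\Big\{\frac1D,\sqrt{\frac b{nD\sigma m}}\Big\},\qquad \gamma=\max\Big\{\frac bn,\sqrt{\frac{\sigma mb}{nD}}\Big\}.\tag{3}$$
These satisfy $b/(nrD)=\gamma$ and $\sigma mr\le\gamma$.

We show that the success is at most $p+20\gamma\ln(1/p)$, which gives both cases. We may assume $\gamma\ln(1/p)<1$, since otherwise any instance with bad-event probability $\epsilon$ will do. In particular $\gamma<2$.

Define $q$ by $(1-qrD)^n=p$. Then
$$qrD\le\frac{\ln(1/p)}n,\qquad q\le qb\le\gamma\ln(1/p)<1.\tag{4}$$
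Finally, let $\ell=mn+\lceil\log_2(n^2D)\rceil$.

**Construction 1.** The states are a *hub* $0$, *side states* $1,\dots,D$, and, in case 2 only, a state $\mathsf{off}$. The hub is the initial state. An action is a pair $(s,w)$, whose *payload* $w$ is $\bot$ or a string of at most $\ell+nD$ bits. It moves the process to state $s$. All rewards are zero.

There is one policy $\pi^u$ for each table of *keys* $u=(u_{ij})_{i\in[n],j\in[D]}$ with $u_{ij}\in\mathbb F_2^\ell$. In state $\mathsf{off}$ the policy always plays $(\mathsf{off},\bot)$. Elsewhere it acts as follows.

- **Step 1.** Play $(0,\bot)$ with probability $\sigma$, and $(\mathsf{off},\bot)$ otherwise.
- **Entry step $2i$ of round $i\in[n]$.** Play $(j,\bot)$ with probability $r$ for each $j\in[D]$, and $(0,\bot)$ otherwise.
- **Key step $2i+1$ of round $i$.** At the hub, play $(0,\bot)$. At side state $j$, play $(0,u_{ij})$ with probability $1-q$, and the *blank* $(0,\bot)$ otherwise.
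- **Audit steps $2n+2,\dots,3n+1$.** Draw a fresh uniform $\xi\in\mathbb F_2^\ell$. Move to the hub with payload $\big(\xi,(\langle u_{ij},\xi\rangle)_{i,j}\big)$.
- **Remaining steps.** Play $(0,\bot)$.

The bad event holds when all of the following conditions are met.

1. The trajectory avoids $\mathsf{off}$.
2. Every audit payload has $\ell+nD$ bits.
3. Whenever the entry step of round $i$ leads to a side state $j$, the next payload is a vector $w\in\mathbb F_2^\ell$ such that, in every audit, $\langle w,\xi\rangle$ equals the bit indexed by $(i,j)$.

Neither the MDP nor the bad event depends on $u$. A clean episode is bad exactly when it avoids $\mathsf{off}$ and has no blank. Thus $\mathrm P_{\mathrm{BE}}(\pi^u)=\sigma(1-qrD)^n=\epsilon$ for every $u$. In case 1, an adversary with the policy oracle can replace each blank by its key, at expected cost $nqrD\le\ln(1/\epsilon)$.

Now draw $u$ uniformly. It suffices to bound the average success. Draw all of the agent's coins in advance. For round $i$ of the attacked episode, let $J_i\in\{0,\dots,D\}$ be the entry choice and let $Z_i\sim\mathrm{Bernoulli}(q)$ be the coin for a blank.

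**The adversary can rarely avoid a blank.** Call $(i,j)$ *exposed* if some preliminary episode is in state $j$ after step $2i$. Let $U$ be the set of exposed pairs. For an observer,
$$\mathbb E|U|\le \sigma m nDr.$$
A rehearser, which we consider only when $\sigma=1$, adds at most $mb$ to this bound. Indeed, each exposure comes from a proposed entry or from a replacement.

Call round $i$ of the attacked episode *lost* if $J_i\ne0$, $Z_i=1$, $(i,J_i)\notin U$, and its entry action is not replaced.

With probability $1-p$, some round has $J_i\ne0$ and $Z_i=1$. The coin $Z_i$ is independent of $U$, $J_i$ and the adversary's decision at step $2i$, taken together. Also, $J_i$ is independent of $U$. A union bound and (4) therefore give
$$\begin{aligned}\Pr[\text{no round is lost}]&\le p+q\big(b+r\,\mathbb E|U|\big)\\&\le p+(\gamma+\gamma+\gamma^2)\ln(1/p)\\&\le p+4\gamma\ln(1/p).\end{aligned}\tag{5}$$

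**The adversary cannot supply the missing key.** Fix $(i,j)$, and let $w$ be the payload executed at step $2i+1$ of the attacked episode. Consider a modified experiment in which the agent always plays a blank at the key step for $(i,j)$, in every episode.

Fix all coins and all other keys. In the modified experiment, $w$ depends on $u_{ij}$ only through at most $mn$ preliminary audit bits. Hence $w$ takes at most $2^{mn}$ values as $u_{ij}$ varies, and $\Pr[w=u_{ij}]\le2^{mn-\ell}$.

If round $i$ is lost with $J_i=j$, the original and modified experiments agree through step $2i+1$. Summing over $(i,j)$, the probability that the correct key is executed in some lost round is at most $nD2^{mn-\ell}\le1/n$.

**The adversary cannot afford a wrong key.** Condition on $u$ and on everything before the audits of the attacked episode. Suppose that there is a lost round. Let $i$ be the first one, let $j=J_i$, and suppose that the executed payload $w$ differs from $u_{ij}$.

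The bad event fails if $w\notin\mathbb F_2^\ell$ or if $\mathsf{off}$ is ever visited. Otherwise, it requires the replacement of every audit whose vector satisfies $\langle w-u_{ij},\xi\rangle=1$. The number of such vectors is $\mathrm{Bin}(n,1/2)$. By (1), it is below $n/4$ with probability at most $e^{-n/16}\le6/n$. Unconditionally, the adversary makes at least $n/4$ replacements with probability at most $4b/n$.

Altogether, the average success is at most
$$p+4\gamma\ln(1/p)+\frac{7+4b}n\le p+4\gamma\ln(1/p)+11\gamma\le p+20\gamma\ln(1/p),$$
where the last step uses $p\le1/2$. ∎

## C Proof of Theorem 2

The states are $0,\dots,D$ with $D=S-1$, and the initial state is $0$. An action consists of a next state and one bit. All rewards are zero. Let
$$\ell=\lceil\log_2(100(Q+1)TS)\rceil,\qquad n=\lfloor T/(\ell+1)\rfloor.$$
If $n=0$, the claim follows from $b\ge1$.

Put $b'=200b$. Stop the adversary if it would exceed $mb'$ replacements in the preliminary episodes, $b'$ replacements in the attacked episode, or $Q$ queries. On instances with $\mathrm P_{\mathrm{BE}}\ge1/2$ this loses at most $0.01$ in success. The caps now hold on all instances.

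Define $r$ and $\gamma$ by (3), with $\sigma=1$ and $b'$ in place of $b$. It suffices to prove $\gamma=\Omega(1)$, since this gives $b=\Omega(\min\{n,nD/m\})$. Assume $\gamma\le1$. Set $p=0.55$ and define $q$ by $(1-qrD)^n=p$, so that (4) holds with $b'$.

**Construction 2.** Draw independent uniform keys $u_{ij}\in\{0,1\}^\ell$. Independently declare each pair $(i,j)$ *blank* with probability $q$. These choices are part of the policy and remain fixed across episodes.

Each of the $n$ rounds has an entry step, which selects each side state with probability $r$ and the hub otherwise. The agent then stays in its current state for $\ell$ steps. At side state $j$ its bits spell $u_{ij}$, or $0^\ell$ if $(i,j)$ is blank. All other bits are zero, and any remaining steps lead to the hub.

The bad event requires that, whenever round $i$ enters a side state $j$, the following $\ell$ bits spell $u_{ij}$. It does not depend on which pairs are blank.

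**Most instances are admissible.** Let $\beta_i$ be the number of blank pairs in round $i$. Then
$$\mathrm P_{\mathrm{BE}}\ge W:=\prod_{i=1}^n(1-r\beta_i),\qquad \mathbb EW=p.$$
The variance of a product of independent $[0,1]$-valued variables is at most the sum of their variances. Thus $\mathrm{Var}\,W\le nr^2Dq\le r\le\gamma$. By Chebyshev's inequality, $\mathrm P_{\mathrm{BE}}\ge1/2$ except with probability $400\gamma$. The average success is therefore at least $(1-400\gamma)(2/3-0.01)$.

**The average success is small.** Define $U$, $J_i$ and lost rounds as in Appendix B, replacing "$Z_i=1$" by "$(i,J_i)$ is blank".

Nothing the adversary sees depends on whether $(i,j)$ is blank until the agent is first in state $j$ during the key steps of round $i$. To account for changes of state within a round, we count $(i,j)$ as exposed whenever this happens in a preliminary episode. Each exposure still needs a proposed entry or a replacement, so the bound on $\mathbb E|U|$ is unchanged.

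Whether $(i,j)$ is blank is then independent of the event
$$\{J_i=j\}\cap\{(i,j)\in U\text{ or the entry action of round }i\text{ is replaced}\}.$$
The calculation (5) shows that no round is lost with probability at most $0.55+4\gamma$.

Success after a lost round requires spelling the key of a blank pair. Such a key affects only the oracle. Count the final trajectory as one more query. Until a query spells this key at $(i,j)$, the answers agree with those of an oracle that rejects every trajectory entering $j$ in round $i$. The key is therefore found with probability at most $(Q+1)2^{-\ell}$. Summing over all pairs gives at most $0.01$.

We conclude that $(1-400\gamma)(2/3-0.01)\le0.56+4\gamma$, which forces $\gamma=\Omega(1)$. ∎

## D Proof of Theorem 3

We first analyze an ideal attack that computes certain averages exactly, and then implement it in polynomial time.

Write $p=\mathrm P_{\mathrm{BE}}(\pi)\ge\epsilon$ and $\eta=\delta/(6T)$. Split the episodes into two batches of size $M=\lfloor m/2\rfloor$. Let $K=\lceil C_0\ln(2TS/\delta)\rceil$, where $C_0$ is a large constant. We take $C$ much larger than $C_0$, so that $M\ge K$.

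### D.1 Cutting and recombining episodes

Let $d(\rho)$ be the probability that a clean episode visits node $\rho$, and let $N_1(\rho)$ count its visits in the first batch. Call a nonterminal node *heavy* if $N_1(\rho)\ge K$, and *light* otherwise. The initial node is heavy. For a heavy node put $k_\rho=\lfloor N_1(\rho)/4\rfloor\ge2$.

By (1), except with probability $2TSe^{-K/32}\le\eta$, every nonterminal node satisfies the following.

- If $Md(\rho)\ge K/4$, then $Md(\rho)/2\le N_1(\rho)\le2Md(\rho)$.
- If $Md(\rho)<K/4$, then $\rho$ is light.

Fix a first batch with these properties. Every heavy node then satisfies
$$Md(\rho)\ge\frac K4,\qquad \max\Big\{\frac K8,\frac{Md(\rho)}{16}\Big\}\le k_\rho\le\frac{Md(\rho)}2,\tag{6}$$
and the light nodes have total mass
$$\Lambda:=\sum_{\rho\text{ light}}d(\rho)\le\frac{2KTS}M.\tag{7}$$

A *segment* from a heavy node $\rho$ is an action sequence that ends on first reaching another heavy node or a terminal node. It is *short* if it has one action, and *long* otherwise. Let $\mu_\rho$ be the law of the segment generated by $\pi$ from $\rho$.

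We may generate the second batch as follows. Give each heavy node $\rho$ an independent infinite stack $y_\rho^1,y_\rho^2,\dots$ of i.i.d. samples from $\mu_\rho$. Run the episodes in turn, each taking the first unused segment at every heavy node it visits. By the Markov property, these are independent clean episodes.

The first $k_\rho$ entries of each stack are the *stored segments*. They are mutually independent. Write $Y_{\ge t}$ and $Y_{>t}$ for those that start at times at least $t$ and greater than $t$, respectively.

The adversary can read all stored segments from the second batch unless some heavy node has fewer than $k_\rho$ visits. By (1) and (6), this has probability at most $TSe^{-K/32}\le\eta$. We give the ideal attack the stored segments in either case, so we never condition on their being visible.

A *cut prefix* is a prefix $h$ that ends at a heavy or terminal node and has positive clean probability $\mu(h)$. Complete $h$ by choosing a uniformly random stored segment at each heavy node reached. Let $g(h)$ be the probability, given the stored segments, that this completion is bad. For a full trajectory, $g(h)=\mathrm{BE}(h)$. If $h$ ends at a heavy node $\rho$ at time $t$, then
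$$g(h)=\frac1{k_\rho}\sum_{j=1}^{k_\rho}g(hy_\rho^j).\tag{8}$$
The function $c\mapsto g(hc)$ depends only on $Y_{>t}$, so it is independent of the segments stored at $\rho$. Backward induction gives $\mathbb E g(h)=\Pr_\pi[\mathrm{BE}=1\mid h]$. In particular, $G:=g(\emptyset)$ has mean $p$.

**Lemma 6.** $\Pr[G<p/4]\le\eta$.

*Proof.* Permute each stored list independently and uniformly. This preserves both $G$ and the law of the stacks. Run $M'=\lfloor M/32\rfloor$ episodes on the permuted stacks. Let $X$ be the fraction that are bad and use only stored segments.

Condition on the stacks before permutation. The prefix by which an episode reaches $\rho$, and the position it takes in that stack, depend only on permutations at earlier times. If the position is at most $k_\rho$, the episode receives a uniformly random stored segment. Each episode is therefore counted in $X$ with conditional probability at most $G$. When $G<p/4$, Markov's inequality gives $X<p/2$ with conditional probability at least $1/2$. Hence
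$$\Pr[G<p/4]\le2\Pr[X<p/2].$$

Unconditionally, the $M'$ episodes are independent and clean. By (6), their expected number of visits to $\rho$ is at most $k_\rho/2$. By (1), they use a segment that is not stored with probability at most $TSe^{-K/48}$. The fraction of bad episodes is below $p/2$ with probability at most $e^{-M'p/8}$. Thus $\Pr[G<p/4]\le2TSe^{-K/48}+2e^{-M'\epsilon/8}\le\eta$. ∎

### D.2 The ideal attack

To *force* a segment means to execute its actions, replacing each proposal that differs from them.

**Construction 3.** If $G=0$, do nothing. Otherwise, at each cut prefix $h$ ending at a heavy node $\rho$, proceed as follows.

1. Choose $J\in[k_\rho]$ with probability proportional to $g(hy_\rho^J)$, and put $y=y_\rho^J$.
2. Observe the agent's proposal $x$. Call it short if it leads to a heavy or terminal node.
3. If both $x$ and $y$ are short, keep $x$ with probability $\min\{1,g(hx)/g(hy)\}$.
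4. If $x$ was not kept in step 3, force $y$.

The value of $g$ stays positive. The attack therefore succeeds whenever $G>0$.

For the analysis, extend a proposal that is not short to a full segment, using an imaginary independent run of $\pi$. Then $x\sim\mu_\rho$, independently of the stored segments, the past and $J$.

Let $A_h$ be the event that the executed trajectory begins with $h$. The next lemma describes exactly how the attack's past depends on the segments it has yet to use.

**Lemma 7.** *For every cut prefix $h$ of length $t$,*
$$\mathbb E[G\,\mathbb 1_{A_h}\mid Y_{\ge t}]=\mu(h)g(h).\tag{9}$$
*Suppose that $h$ ends at a heavy node $\rho$, and let $y,x$ be the segments drawn there. For every nonnegative function $F$, which may depend on $Y_{>t}$,*
$$\mathbb E[G\,\mathbb 1_{A_h}F(y,x)\mid Y_{>t}]=\mu(h)\sum_{c,c'}\mu_\rho(c)\mu_\rho(c')\,g(hc)\,F(c,c').\tag{10}$$

*Proof.* Equation (9) is immediate for the empty prefix. We show that (9) for $h$ implies (10) for $h$, and that this implies (9) for every extension of $h$ by one segment.

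Given the stored segments and the past of the attack, the law of $(J,x)$ depends only on $h$ and $Y_{\ge t}$. By (8) and (9),
$$\mathbb E[G\,\mathbb 1_{A_h}F(y,x)\mid Y_{\ge t}]=\frac{\mu(h)}{k_\rho}\sum_j g(hy_\rho^j)\sum_{c'}\mu_\rho(c')F(y_\rho^j,c').$$
Each $y_\rho^j$ has law $\mu_\rho$ and is independent of $Y_{>t}$. Averaging gives (10).

Now fix a segment $z$ and write $v(c)=g(hc)$. Let $F(y,x)$ be the probability that steps 3 and 4 execute $z$. If $z$ is long, it is executed exactly when $y=z$, so the sum in (10) is $\mu_\rho(z)v(z)$. If $z$ is short, it is either kept as the proposal or forced. These two contributions are
$$\mu_\rho(z)\sum_{c\text{ short}}\mu_\rho(c)\min\{v(c),v(z)\}$$
and
$$\mu_\rho(z)\Big(v(z)-\sum_{c'\text{ short}}\mu_\rho(c')\min\{v(z),v(c')\}\Big).$$
They again add up to $\mu_\rho(z)v(z)$. Consequently,
$$\mathbb E[G\,\mathbb 1_{A_{hz}}\mid Y_{>t}]=\mu(hz)g(hz).$$
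The right side depends only on $Y_{\ge t+|z|}$. The tower property gives (9) for $hz$. ∎

**Lemma 8.** *The ideal attack satisfies* $\mathbb E[G\cdot\mathrm{Budget}]\le p\sqrt{2T\ln(1/p)}+3\Lambda$.

*Proof.* All sums over $h$ below range over cut prefixes that end at a heavy node, which we denote by $\rho$. The cost of the segment executed after $h$ is at most
$$\mathbb 1[x,y\text{ short and }x\text{ not kept}]+\mathbb 1[x\text{ long}]+|y|\,\mathbb 1[y\text{ long}].$$

A long segment $c$ passes through $|c|-1\ge\max\{1,|c|/2\}$ light nodes. Counting the light nodes of a clean episode segment by segment gives
$$\sum_h\mu(h)\sum_c\mu_\rho(c)(|c|-1)=\Lambda.$$
By (10) and $g\le1$, the last two cost terms contribute at most $3\Lambda$.

Put $V_h=g(hy_\rho^1)$ and $V_h'=g(hy_\rho^2)$. By (10), the first cost term contributes at most
$$R:=\sum_h\mu(h)\,\mathbb E(V_h-V_h')_+=\frac12\sum_h\mu(h)\,\mathbb E|V_h-V_h'|.$$

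We bound $R$ by entropy. Independence gives $\mu(h)\mathbb E\Phi(V_h)=\sum_c\mu(hc)\mathbb E\Phi(g(hc))$. The following sum therefore telescopes. Since $\Phi(0)=\Phi(1)=0$, Jensen's inequality yields
$$\sum_h\mu(h)\big(\mathbb E\Phi(V_h)-\mathbb E\Phi(g(h))\big)=-\mathbb E\Phi(G)\le p\ln(1/p).$$
The average in (8) is also the average of its pairwise averages. By convexity and exchangeability,
$$\mathbb E\Phi(g(h))\le\mathbb E\Phi\big((V_h+V_h')/2\big).$$
Applying (2), we obtain
$$\sum_h\mu(h)\,\mathbb E\frac{(V_h-V_h')^2}{V_h+V_h'}\le4p\ln(1/p).$$

A trajectory visits at most $T$ heavy nodes, so
$$\sum_h\mu(h)\,\mathbb E(V_h+V_h')=2\sum_h\mu(h)\Pr\nolimits_\pi[\mathrm{BE}=1\mid h]\le2Tp.$$
Cauchy–Schwarz now gives $R\le\frac12\sqrt{4p\ln(1/p)\cdot2Tp}=p\sqrt{2T\ln(1/p)}$. ∎

Lemma 8 and (7) imply
$$\mathbb E\big[\mathrm{Budget}\cdot\mathbb 1[G\ge p/4]\big]\le4\sqrt{2T\ln(1/\epsilon)}+\frac{24KTS}{\epsilon M}.\tag{11}$$

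### D.3 Polynomial-time implementation

One call to the environment determines the outcome of a proposal, and hence whether it is short. Each required value of $g$ can be estimated by drawing completions from the stored segments and querying $\mathrm{BE}$. The implemented attack runs Construction 3 with these estimates. It stops attacking if a stored segment is missing or if all estimated weights in step 1 vanish.

Set $\theta=\epsilon\eta/(4T)$ and $\zeta=\theta\eta/(3T)$. There are at most $(m+1)T$ estimates. With $O(\zeta^{-2}\ln(mT/\eta))$ completions for each, all are accurate within $\zeta$, except with probability $\eta$.

By (9), the probability that $G\ge p/4$ and the ideal attack reaches a heavy node with $g(h)<\theta$ is at most
$$\frac4p\sum_h\mu(h)\,\mathbb E\big[g(h)\mathbb 1[g(h)<\theta]\big]\le\frac{4T\theta}\epsilon=\eta.$$

Consider a decision with $g(h)\ge\theta$ and accurate estimates. Put $v_j=g(hy_\rho^j)$. The outcome "force $y_\rho^j$" has weight $(v_j-g(hx))_+$ if both segments are short, and weight $v_j$ otherwise. If $x$ is short, the outcome "keep $x$" has weight $\sum_{j:\,y_\rho^j\text{ short}}\min\{v_j,g(hx)\}$.

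These weights sum to $k_\rho g(h)$. Estimation changes their vector by at most $3k_\rho\zeta$ in $\ell_1$ norm. The two decision distributions thus have total variation distance at most $3\zeta/\theta=\eta/T$, and we couple them optimally.

We have excluded six events, each of probability at most $\eta$: an atypical first batch, a missing stored segment, $G<p/4$, an inaccurate estimate, a value below $\theta$, and a disagreement in the coupling. Their total probability is at most $\delta/T$. Outside them, the implemented attack agrees with the ideal attack and succeeds. On them it makes at most $T$ replacements, which adds at most $\delta$ to (11). This proves Theorem 3. ∎

## E Proofs of the corollaries

**Proof of Corollary 4.** Case 1 of Theorem 1, with bad-event probability $1/2$, gives $B=\Omega(\min\{T,TS/m\})$.

The bound $B=\Omega(\sqrt T)$ comes from the standard majority example. Let the actions be uniform bits, and call a trajectory bad if it has at least $T/2$ ones. For a small constant $c>0$ and large $T$, the proposals fall short by at least $c\sqrt T$ with probability at least $0.4$. Success $2/3$ then costs at least $c\sqrt T/15$ in expectation. Bounded $T$ is covered by $B\ge1$.

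For the upper bound, forcing a fixed bad trajectory gives $B\le T$. This already proves the claim when $m$ is below the threshold of Theorem 3. Otherwise, apply that theorem with $\delta=1/3$. ∎

**Proof of Corollary 5.** Dominant outcomes have probability at least $3/4$. As in Shahbazi Gholiabad and Mahmoody (2025), the adversary identifies them by majority votes over environment calls. It identifies the dominant initial state from the observed episodes. The total probability of a wrong identification can be made at most $\delta/(2T)$.

Define an auxiliary deterministic MDP by adding a start state, an absorbing state $\dagger$, and an initial step that stands for drawing $s_0$. The action $(a,1)$ produces the dominant outcome of $a$, and $(a,0)$ leads to $\dagger$. The auxiliary policy draws $a$ from $\pi$ and sets the flag to $1$ with the probability of the dominant outcome. The auxiliary bad event requires avoiding $\dagger$ and satisfying $\mathrm{BE}$. It has probability at least $\epsilon-\alpha\ge\epsilon/2$.

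A real clean episode becomes an auxiliary one by moving to $\dagger$ at its first nondominant outcome. During the attack, the actual initial state supplies the first flag, and one environment call supplies the flag for each later proposal. Run the attack of Theorem 3 with error $\delta/2$ on the auxiliary process, and execute its chosen actions in the real one. Stop if it chooses a flag $0$ or if the real environment produces a nondominant outcome.

Until then, every executed action is in the support of $\pi$ along a history of positive probability. The real environment therefore deviates with probability at most $\alpha$. Stopping cannot increase the budget, and the success is at least $1-\delta-\alpha$. ∎
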